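# A Short Proof That the Left-to-Right and Right-to-Left Iterative Languages Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz (2008) introduced the left-to-right iterative languages and a learner that identifies them in the limit from positive data by merging the final states of a prefix tree. This paper observes that on a sample $S$ the learner conjectures exactly $S(S^{-1}S)^*$. The identification theorem, with the same learner and the same characteristic sample, then reduces to one chain of three inclusions. The right-to-left case follows by reversal. The formula also shows that the conjecture is not always the smallest left-to-right iterative language containing the sample, as the original argument asserts. A corrected form of that assertion is proved separately.

## 1 Introduction

The regular languages cannot be identified in the limit from positive data [1], but several natural subclasses can, often by merging states in a prefix tree of the sample [2,3]. Motivated by the sound patterns of natural languages, Heinz [4] studies the learner that merges the final states and nothing else. His main theorem [4, Theorem 7] is that it identifies the left-to-right iterative (LRI) languages.

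The argument in [4] follows Angluin's treatment of the zero-reversible languages [2]. It aims to show that every conjecture is the smallest language of the class containing the sample. This takes a characterization of the canonical acceptors, a determinization procedure analyzed by a five-part induction, and a finest-partition lemma whose proof is referred to [2]. There is also a shorter route in [4], from its Lemma 1 and Theorem 4 to Angluin's general learnability criterion [5]. That route shows only that some learner exists. I know of no other proof.

This paper computes the conjecture and compares it directly with the target. There are three reasons to do so. First, the proof is short and relies on no earlier result: it consists of Lemma 1 and the chain (2) below. For the mere existence of a learner, (2) alone suffices. Second, it yields the learner, the characteristic sample and a polynomial update time together. Third, it does not need the intermediate conjectures to be LRI languages. In general they are not, so Theorems 5 and 6 of [4] need correction (Remark 4).

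Several ingredients are older. The learner and the sample are from [4], and the last inclusion of (2) has the content of Lemma 1 there. Languages whose members all have the same tails are Eilenberg's unitary sets, and cutting a path at its visits to one state is the classical idea behind their decomposition [6]. Proving convergence by bounding the conjecture from both sides is familiar from, for example, [7]. The contribution here is to apply the cutting to the nondeterministic acceptor the learner builds, which makes the rest of the original argument unnecessary.

Notation is fixed in §2, and the conjecture is computed in §3. The main theorem is proved in §4, where it is followed by the correction. §5 treats the right-to-left iterative (RLI) languages, and §6 concludes.

## 2 Preliminaries

### 2.1 Strings and Languages

Strings are over a fixed finite alphabet $\Sigma$. The empty string is $\lambda$, and a superscript $r$ denotes reversal. For a finite language $S$, $\|S\|$ is the sum of the lengths of its strings. The *tails* and *heads* of $u$ in a language $L$ are $T_L(u)=\{y: uy\in L\}$ and $H_L(u)=\{y: yu\in L\}$. Write

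$$L^{-1}L=\{y : u\in L \text{ and } uy\in L \text{ for some } u\}$$

for the set of all tails of members of $L$. This set is finite when $L$ is, and $S\subseteq L$ implies $S^{-1}S\subseteq L^{-1}L$.

### 2.2 Identification in the Limit

A *text* for $L$ is an infinite sequence whose set of entries is $L$. A learner maps finite sequences of strings to grammars. As in [4], it *identifies* $L$ if, on every text for $L$, all but finitely many initial segments are mapped to grammars for $L$. It identifies a class if it identifies each member. The stricter requirement that the grammar itself stop changing is met in Remark 2.

A finite $C\subseteq L$ is a *characteristic sample* for $L$ in a class if every language of the class that contains $C$ contains $L$.

### 2.3 Finite State Acceptors

Acceptors may be nondeterministic. The language $L(A)$ of an acceptor $A$ consists of the strings spelled by paths from an initial state to a final state.

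Let $S$ be a finite language. The *prefix tree* $PT(S)$ has as states the prefixes of strings in $S$, with a transition $u\xrightarrow{a}ua$ whenever $a\in\Sigma$ and $ua$ is a state. Its initial state is $\lambda$ and its final states are the members of $S$. The *suffix tree* $ST(S)$ has as states the suffixes of strings in $S$, with transitions $au\xrightarrow{a}u$. Its initial states are the members of $S$ and its final state is $\lambda$. When $S$ is empty, neither tree has any states.

## 3 Partitioning Acceptors

A partition of the states of an acceptor defines a quotient acceptor whose states are the blocks. Writing $[q]$ for the block of $q$, each transition $p\xrightarrow{a}q$ becomes $[p]\xrightarrow{a}[q]$. A block is initial (final) if one of its members is.

Let $A(S)$ be the quotient of $PT(S)$ in which the members of $S$ form one block $f$ and all other blocks are singletons. In [4] this acceptor is written $PT(S)/\pi_{final}$.

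**Lemma 1.** *For every finite $S$, $L(A(S))=S(S^{-1}S)^*$.*

*Proof.* Each $s\in S$ is spelled by a path from $[\lambda]$ to $f$. If $u,uy\in S$, then $y$ is spelled by a path from $[u]=f$ to $[uy]=f$. So every string in $S(S^{-1}S)^*$ is accepted.

Conversely, cut an accepting path at each of its visits to $f$. The states inside a piece are singletons, so each piece is the image of a path in $PT(S)$. The first piece, which is empty if $\lambda\in S$, comes from a path from $\lambda$ to a member of $S$, and it spells that member. Each later piece comes from a path from some $u\in S$ to some $uy\in S$, and it spells $y\in S^{-1}S$. □

## 4 Left-to-Right Iterative Languages

Following [4], a language $L$ is in $LRI$ if

1. $T_L(u)=T_L(v)$ for all $u,v\in L$, and
2. $L=XY^*$ for some finite languages $X$ and $Y$.

The first condition says that a tail of one member of $L$ is a tail of every member. It is therefore equivalent to

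$$L(L^{-1}L)\subseteq L. \tag{1}$$

**Theorem 1.** *Let $L=XY^*\in LRI$, with $X$ and $Y$ finite. Then $L(A(S))=L$ for every finite $S$ with $X\cup XY\subseteq S\subseteq L$. Hence the learner that outputs $A(S)$, where $S$ is the set of strings seen so far, identifies $LRI$ in the limit from positive data.*

*Proof.* If $X$ is empty, so are $L$, $S$ and $L(A(S))$. Otherwise pick $x\in X$. For each $y\in Y$ both $x$ and $xy$ lie in $S$, so $Y\subseteq S^{-1}S$. Therefore

$$L=XY^*\;\subseteq\;S(S^{-1}S)^*\;\subseteq\;L(L^{-1}L)^*\;\subseteq\;L, \tag{2}$$

where the second inclusion holds because $S\subseteq L$, and the third by iterating (1). By Lemma 1, $L(A(S))=L$. Finally, $X\cup XY$ is a finite subset of $L$, so in any text for $L$ it has appeared in full after finitely many steps. □

This completes the proof of the main theorem. The rest of the section records consequences and examines the auxiliary claims of [4].

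*Remark 1.* The acceptor $A(S)$ is built in linear time. The set $C=X\cup XY$ is a characteristic sample: if $C\subseteq L'\in LRI$, then $L\subseteq C(C^{-1}C)^*\subseteq L'$ as in (2). Its length obeys the quadratic bound $\|C\|\le(|Y|+1)\|X\|+|X|\,\|Y\|$ given in [4].

The further claim in [4] of a polynomial bound in the number of states of the canonical acceptor cannot hold. The language $\{a,b\}^n$ has a deterministic acceptor with $n+1$ states. All its subsets are in $LRI$, so its only characteristic sample consists of all $2^n$ strings.

*Remark 2.* To make the grammar itself converge, keep the current acceptor until it rejects a new string, and only then recompute $A(S)$ from all strings seen. Every conjecture accepts the strings seen so far. Its language lies within $L$, because the last two inclusions of (2) need only $S\subseteq L$. So a wrong conjecture is eventually replaced and a correct one never is. Any replacement made once $X\cup XY$ has appeared is correct.

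*Remark 3.* The learner of Theorem 1 identifies no nonempty language outside $LRI$. Suppose it identifies $L\neq\emptyset$. Then $L=S(S^{-1}S)^*$ for every sufficiently late sample $S$ of a text for $L$, which gives the second condition. Given $u,uy,v\in L$, choose such an $S$ containing all three. Then $vy\in S(S^{-1}S)\subseteq L$, which gives (1).

*Remark 4.* Theorems 5 and 6 of [4] assert that $L(A(S))$ is always in $LRI$, and is the smallest such language containing $S$. Take $S=\{\lambda,a,aab\}$. Then $S^{-1}S=\{\lambda,a,ab,aab\}$, so $L(A(S))=\{a,ab\}^*$ by Lemma 1. This language contains $\lambda$, $a$ and $ab$, but not $b$. Its members $\lambda$ and $a$ have different tails, so it is not in $LRI$.

The faulty step concerns determinization. A *fold* merges two distinct states reached from one state by transitions with the same letter. The procedure S-UPDATE of [4] folds until the acceptor is deterministic, and it is claimed there to preserve $L(A(S))$. In Remark 4, however, it merges $[aa]$ with $f$ and enlarges the language to $\{a,b\}^*$. The two assertions become true when they are made about the folded acceptor. The proof below adapts one invariant from [4] and the comparison with tails from [2].

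**Theorem 2.** *Let $S$ be finite and nonempty, and let $B$ be obtained from $A(S)$ by folding until no fold is possible. Then $L(B)$ is the smallest language in $LRI$ containing $S$.*

*Proof.* As a quotient of $PT(S)$, $B$ accepts every member of $S$ and has only reachable states. It is deterministic with one final state, so all members of $L(B)$ have the same tails.

In $A(S)$, a nonfinal state has no incoming transition if it is initial, and at most one otherwise. Folds preserve this property. A state not being merged gains no incoming transition. If the merged state is nonfinal, its two parts were nonfinal and noninitial, and their only incoming transitions shared a source and a letter, so they become one transition.

A cycle of $B$ avoiding the final state could therefore neither contain the initial state nor be entered from outside. By reachability there is no such cycle. Cutting accepting paths at the final state thus leaves only finitely many possible pieces. Let $X$ be the set of strings spelled by first pieces and $Y$ the set spelled by later pieces. Then $L(B)=XY^*\in LRI$.

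Now let $S\subseteq L\in LRI$. Strings in the same block have the same tails in $L$. This holds in $A(S)$ by the first condition on $L$. It survives a fold, which merges blocks $[ua]$ and $[va]$ with $[u]=[v]$, because

$$T_L(u)=T_L(v)\ \text{ implies }\ T_L(ua)=T_L(va).$$

The same implication shows, by induction on the length of $w$, that $T_L(w)=T_L(u)$ whenever $w$ leads from $[\lambda]$ to $[u]$ in $B$. If $B$ accepts $w$, then $T_L(w)=T_L(s)$ for some $s\in S$. This set contains $\lambda$, so $w\in L$. □

## 5 Right-to-Left Iterative Languages

A language $L$ is in $RLI$ if all its members have the same heads and $L=Y^*X$ for some finite $X$ and $Y$.

**Theorem 3.** *Let $L=Y^*X\in RLI$, with $X$ and $Y$ finite. For every finite $S$ with $X\cup YX\subseteq S\subseteq L$, merging the initial states of $ST(S)$ gives an acceptor for $L$. Hence this learner identifies $RLI$ in the limit from positive data.*

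*Proof.* Since $T_{L^r}(u^r)=H_L(u)^r$, the language $L^r=X^r(Y^r)^*$ is in $LRI$. Reverse the transitions of $ST(S)$, exchange initial and final states, and rename each state $u$ as $u^r$. The result is $PT(S^r)$. So the merged suffix tree accepts $L(A(S^r))^r$, which equals $L$ by Theorem 1. Every text for $L$ eventually exhibits all of $X\cup YX$. □

Theorem 2 and Remarks 1–4 transfer by the same reversal.

## 6 Conclusion

Merging the final states of a prefix tree turns a sample $S$ into $S(S^{-1}S)^*$. Each condition defining $LRI$ then has one job: equality of tails keeps this language inside the target, and the finiteness of $X$ and $Y$ makes it cover the target after finitely many examples. Determinization is needed only if every intermediate conjecture must lie in the class. It would be interesting to know whether similar formulas describe the other merging criteria considered in [4].

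## References

1. Gold, E.M.: Language identification in the limit. Information and Control 10, 447–474 (1967)
2. Angluin, D.: Inference of reversible languages. Journal of the ACM 29(3), 741–765 (1982)
3. Mäkinen, E.: Inferring regular languages by merging nonterminals. Report A-1997-6, Department of Computer Science, University of Tampere (1997)
4. Heinz, J.: Learning left-to-right and right-to-left iterative languages. In: Clark, A., Coste, F., Miclet, L. (eds.) ICGI 2008. LNCS (LNAI), vol. 5278, pp. 84–97. Springer, Heidelberg (2008)
5. Angluin, D.: Inductive inference of formal languages from positive data. Information and Control 45, 117–135 (1980)
6. Eilenberg, S.: Automata, Languages, and Machines, vol. A. Academic Press, New York (1974)
7. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)
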